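# The Demands for Which the Greedy Bound for Weighted Multiple Set Covering Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract:** When no set has more than $d$ elements, the greedy heuristic for weighted multiple set covering is within a factor $H(d)=1+1/2+\dots+1/d$ of optimal. Yang and Leung [Naval Res Logist 52 (2005), 142–149] left open whether this bound remains tight once the demands are prescribed. We characterize, for every $d\ge2$, the demand tuples for which it does. For $d\le194$, and whenever $d+1$ or $2d+1$ is prime, the bound is tight exactly when $d$ disjoint nonempty groups of elements have equal total demands. This simple rule holds for a given $d$ if and only if the positive integers can be colored with $d$ colors so that $a,2a,\dots,da$ always get different colors. Using a published computation, we exhibit a tuple that violates the rule at $d=211$. We also show that the bound is tight for every tuple of $m$ demands with total $T$ once $m\ge d(d-1)\ln(T+1)$. For fixed $d$, it can therefore be improved only if the largest demand is exponential in $m$, and exponential demands do allow an improvement. Finally, recognizing the tight tuples, given in binary, is NP-complete for every fixed $d\ge2$.

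**Keywords:** set covering; greedy heuristic; worst-case analysis; equal subset sums

## 1. INTRODUCTION

This paper concerns the weighted multiple set covering problem (WMSCP) of Yang and Leung [18]. An instance consists of positive integer demands $t=(t_1,\dots,t_m)$ and of sets $P_1,\dots,P_n$, with positive weights $c_1,\dots,c_n$, whose union is $[m]=\{1,\dots,m\}$. The task is

$$
\text{(WMSCP)}\qquad \min\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j:\,i\in P_j}x_j\ge t_i\ \ (i\in[m]),\qquad x_j\in\{0,1,2,\dots\}.
$$

We write $t(I)=\sum_{i\in I}t_i$ and $T=t([m])$.

Call an element *active* while part of its demand is unmet. In each iteration, the greedy heuristic (GH) picks a set of least weight per active element and uses it repeatedly until one of its active elements becomes inactive. For $d\ge2$, let $\rho_d(t)$ be the supremum of $GH/OPT$, the ratio of the greedy weight to the optimal weight, over all instances with demands $t$ and with no set larger than $d$. Our results hold under every way of breaking ties.

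It is shown in [18] that $\rho_d(t)\le H(d)$. We say that $t$ is **$d$-tight** if equality holds. Yang and Leung could neither find the tight bound for a given tuple nor show that it is $H(d)$. In their job shop application, this asks whether a given list of orders comes with a better guarantee, whatever the available operations are.

We determine exactly when it does. Say that $t$ is **$d$-balanced** if there are pairwise disjoint nonempty sets $D_1,\dots,D_d\subseteq[m]$ with $t(D_1)=\dots=t(D_d)$. These sets need not exhaust $[m]$.

In Section 2, we give a necessary and sufficient condition for $d$-tightness. In Section 3, we prove that this condition reduces to $d$-balancedness precisely when a coloring problem of Pach and Pálvölgyi has a solution for $d$. In Section 4, we show that for fixed $d$ the longest non-tight tuple with demands at most $M$ has length $\Theta(\log M)$. For arbitrary $d$, we find this length to within a factor $O(\log\log M)$. In Section 5, we prove NP-completeness for each fixed $d$. Section 6 contains closing remarks.

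## 2. A CRITERION FOR TIGHTNESS

Chvátal [8] proved the bound $H(d)$ for unit demands and showed it to be tight for them. Dobson [10] extended the bound to covering integer programs. For prescribed demands, the best lower bound we know of is $\rho_m(t)\ge\sum_i t_i/(i\,t_1)$ from [18], with the demands in nonincreasing order as that construction requires. It reaches $H(m)$ only when all demands are equal.

We first express $\rho_d(t)$ without reference to GH. The proof uses Chvátal's prices and the singleton sets of his example. A *pattern* is a list $E$ of nonempty subsets of $[m]$, each of size at most $d$, in which every $i$ occurs exactly $t_i$ times. For $y\in\mathbb R^m_{\ge0}$ and nonempty $S\subseteq[m]$, let $y_{[1]}\ge\dots\ge y_{[|S|]}$ be the values of $y$ on $S$, and put

$$
w_y(S)=\max_{r}\ r\,y_{[r]}=\max_{\emptyset\ne R\subseteq S}\ |R|\min_{i\in R}y_i .
$$

**LEMMA 1:** For every $t$ and every $d\ge2$,

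$$
\rho_d(t)=\max_{E}\ \max_{y\ge0,\ y\ne0}\ \frac{\sum_i t_iy_i}{\sum_{S\in E}w_y(S)}. \tag{1}
$$

**PROOF:** There are finitely many patterns. For each of them, the quotient is continuous in $y\neq0$ and invariant under scaling, so the maximum exists.

Run GH on any instance. The *price* of an iteration is the weight per active element of the set it picks. Prices never decrease, because no set gains active elements. Let $y_i$ be the price of the iteration in which $i$ becomes inactive. Each iteration pays its price for every unit of demand it meets, so $GH\le\sum_i t_iy_i$.

Let $\emptyset\ne R\subseteq P_j$. At the start of the first iteration that makes a member of $R$ inactive, all of $R$ is active. Hence $\min_{i\in R}y_i\le c_j/|R|$, and so $w_y(S)\le c_j$ for every nonempty $S\subseteq P_j$. Now list the sets of an optimal cover with their repetitions, delete surplus occurrences of elements, and discard empty sets. The result is a pattern $E$ with $\sum_{S\in E}w_y(S)\le OPT$. This proves "$\le$" in (1).

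Conversely, fix $E$, a strictly positive $y$, and $\epsilon>0$. Build an instance with every singleton $\{i\}$ at weight $y_i$, and every $S\in E$ with $|S|\ge2$ at weight $(1+\epsilon)w_y(S)$. If such an $S$ has a nonempty active part $R$, then its weight per active element is strictly larger than $\min_{i\in R}y_i$. Thus GH picks only singletons and pays $\sum_i t_iy_i$, whereas $OPT\le(1+\epsilon)\sum_{S\in E}w_y(S)$. Let $\epsilon\to0$. Vectors $y$ with zero entries follow by continuity. $\square$

For a positive integer $a$, call $a[d]=\{a,2a,\dots,da\}$ a *progression*. A **harmonic labeling** of $t$ is a nonempty set $I\subseteq[m]$ together with positive integers $\lambda_i$, $i\in I$, having the following property. The multiset formed by taking $t_i$ copies of $\lambda_i$ for each $i\in I$ can be split into progressions. Labels may repeat, and so may progressions.

If there are $N$ progressions, then no label occurs more than $N$ times, and therefore

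$$
t(I)=dN,\qquad \max_{i\in I}t_i\le N. \tag{2}
$$

**THEOREM 1:** For every $d\ge2$, a tuple is $d$-tight if and only if it has a harmonic labeling. In that case it has one with all labels at most $(d\cdot d!)^m$.

**PROOF:** Since $y_{[r]}\le w_y(S)/r$, every nonempty $S$ of size at most $d$ satisfies

$$
\sum_{i\in S}y_i\le H(d)\,w_y(S). \tag{3}
$$

If $y$ is not identically zero on $S$, equality holds exactly when $|S|=d$ and $y_{[r]}=w_y(S)/r$ for all $r$. Summed over a pattern, the left sides of (3) give $\sum_i t_iy_i$.

Suppose that $t$ is $d$-tight, and let $(E,y)$ attain (1). Then (3) is an equality for every $S\in E$. Choose $i_0$ with $y_{i_0}>0$, and let $I$ be its connected component in the hypergraph $E$. By the equality condition, $y$ is positive on $I$. Moreover, each $y_{i_0}/y_i$ with $i\in I$ is a product of at most $m-1$ fractions $r/r'$ with $r,r'\in[d]$. Hence

$$
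\lambda_i=(d!)^m\,y_{i_0}/y_i
$$

is a positive integer not exceeding $(d\cdot d!)^m$. The labels on each set of $E$ inside $I$ form a progression, and every $i\in I$ lies in exactly $t_i$ of these sets. So the labeling is harmonic.

Conversely, take a harmonic labeling. In each progression, replace every copy of a label by the element that supplied it. The $d$ labels are different, so this gives a set of $d$ different elements. Add $t_i$ copies of $\{i\}$ for each $i\notin I$ to obtain a pattern. Put $y_i=1/\lambda_i$ on $I$ and $y_i=0$ elsewhere. Then (3) is an equality throughout the pattern, and Lemma 1 gives $\rho_d(t)=H(d)$. $\square$

Two consequences will be used repeatedly. First, *every $d$-balanced tuple is $d$-tight*: give the label $r$ to the members of $D_r$. Second, by (2), *a $d$-tight tuple has a nonempty $I$ with $t(I)\ge d\max_{i\in I}t_i$*. In particular, for $m\ge2$, an $m$-tuple is $m$-tight if and only if all its demands are equal.

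## 3. CASES DECIDED BY EQUAL SUBSET SUMS

Call $d$ *colorable* if the positive integers can be colored with $d$ colors so that every progression $a[d]$ receives all $d$ colors. Pach and Pálvölgyi asked which $d$ are colorable; see Caicedo, Chartier, and Pach [6]. It is known that $d$ is colorable when $d+1$ or $2d+1$ is prime [6], and, by computation, when $d\le194$ [6, 12]. Wang and Wang [16] recently showed that 211 is not colorable. This question turns out to govern the worst case of GH.

**THEOREM 2:** For every $d\ge2$, the following are equivalent.

(a) The $d$-tight tuples, of all lengths, are exactly the $d$-balanced ones.

(b) $d$ is colorable.

For the implication from (a) to (b), we need tight tuples that encode the coloring problem. For $L\ge1$, let $A_L$ be the set of divisors of $(d!)^L$, and let $B_L=\bigcup_{a\in A_L}a[d]$. Define a tuple $\tau^{(L)}$, indexed by $B_L$, by

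$$
\tau^{(L)}_b=\sum_{a\in A_L:\ b\in a[d]}(d+1)^a .
$$

The labeling $\lambda_b=b$ is harmonic, with $(d+1)^a$ copies of the progression $a[d]$. Thus $\tau^{(L)}$ is $d$-tight.

**LEMMA 2:** If $\tau^{(L)}$ is $d$-balanced, then $B_L$ has a $d$-coloring in which $a[d]$ receives all $d$ colors for every $a\in A_L$.

**PROOF:** Let $D_1,\dots,D_d$ witness the balance. The total demand of $D_j$ is

$$
\sum_{a\in A_L}|D_j\cap a[d]|\,(d+1)^a .
$$

The coefficients lie in $\{0,\dots,d\}$, so they are the digits of this total in base $d+1$. Consequently $|D_j\cap a[d]|$ is a number $\nu(a)$ that does not depend on $j$. As the $D_j$ are disjoint, $\nu(a)\in\{0,1\}$. The union of the $D_j$ contains all of $a[d]$ if $\nu(a)=1$, and none of it if $\nu(a)=0$.

Suppose that $a$ and $qa$ lie in $A_L$, with $q$ prime. Then $q\le d$, so the progressions $a[d]$ and $qa[d]$ share the number $qa$, and $\nu(a)=\nu(qa)$. Every member of $A_L$ is reached from 1 by such steps, so $\nu$ is constant. Since $D_1\neq\emptyset$, the constant is 1. The $D_j$ are therefore the color classes we want. $\square$

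**PROOF OF THEOREM 2:** Assume (b). Given a harmonic labeling with $N$ progressions, let $D_j$ consist of those $i\in I$ whose label has color $j$. Every progression contains exactly one number of color $j$, so $t(D_j)=N$ for each $j$. Together with Theorem 1 and its first consequence, this proves (a).

Assume (a). Then Lemma 2 applies to every $L$. The sets $A_L$ and $B_L$ both increase to the set $K$ of positive integers with no prime factor above $d$. By König's lemma, $K$ has a $d$-coloring in which $a[d]$ receives all colors for every $a\in K$. Give each positive integer the color of its largest divisor in $K$. Multiplying an integer by $r\in[d]$ multiplies this divisor by $r$, so (b) holds. $\square$

**COROLLARY 1:** Let $d\ge2$, and suppose that $d\le194$ or that $d+1$ or $2d+1$ is prime. Then the bound $H(d)$ can be improved for the demands $t$ if and only if $t$ is not $d$-balanced.

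For example, the bound $H(2)=3/2$ can be improved exactly when all subset sums of the demands are distinct. It is tight for $(1,2,3)$ but not for $(1,2,4)$.

Theorem 2 and [16] show that the corollary does not extend to all $d$. We can also name a counterexample. A *logarithm of length $k$* is a bijection $\ell:[k]\to\mathbb Z_k$ with $\ell(ab)=\ell(a)+\ell(b)$ whenever $ab\le k$. Computer search has established that there is no logarithm of length 211 [4, Section 9.3]; see also [6, Section 5.1].

**THEOREM 3:** Let $d$ be a prime for which no logarithm of length $d$ exists, such as $d=211$. Then $\tau^{(2d)}$ is $d$-tight but not $d$-balanced.

Beyond Lemma 2, the proof is a finite version of Szegedy's argument for tiles of prime size [15], which is also the kind of argument used in [16]. It appears in the Appendix.

## 4. TIGHTNESS UNDER BOUNDED DEMANDS

We now ask how large the demands must be before any improvement on $H(d)$ is possible. Erdős and Sárközy [11] used sunflowers to show that $O(d\log^2M)$ integers from $[M]$ contain $d$ disjoint subsets with equal sums. Part (b) below is their argument with the improved sunflower lemma [2, 3].

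For $d=2$ the pigeonhole principle gives the order $\log M$, and for $d=3$ this order follows from the work of Naslund and Sawin [13]. Part (a) gives it for every fixed $d$. Its proof adapts the rank method for Sperner capacity [1, 5, 7].

**THEOREM 4:** Let $d\ge2$ and $\beta=d/(d-1)$.

(a) Every $m$-tuple with $\beta^m>(T+1)^{d-1}$ is $d$-tight. In particular, this holds when $m\ge d(d-1)\ln(T+1)$.

(b) There is an absolute constant $C$ such that, for $M\ge3$, every $m$-tuple with demands at most $M$ and $m\ge Cd\ln M\ln\ln M$ is $d$-tight.

(c) For every $m$, some $m$-tuple with demands at most $\beta^{m-1}$ is not $d$-tight.

**PROOF:** In (a) and (b), we show that the tuple is $d$-balanced.

(a) For a word $u\in\mathbb Z_d^m$ and for $j\in\mathbb Z_d$, define the load $L_j(u)=\sum_{i:\,u_i=j}t_i$. The $d$ loads add up to $T$, so there are at most $(T+1)^{d-1}$ load vectors. Hence some set $F$ of words with a common load vector has

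$$
|F|\ge \frac{d^m}{(T+1)^{d-1}}>(d-1)^m .
$$

Let $Z$ be the real matrix indexed by $\mathbb Z_d$ with $Z_{j,j}=1$, $Z_{j,j+1}=-1$, and zeros elsewhere. Its kernel consists of the constant vectors, so its $m$th Kronecker power has rank $(d-1)^m$. That power has ones on the diagonal, and its $(u,v)$ entry is nonzero only if $v_i-u_i\in\{0,1\}$ for all $i$. Its principal submatrix on $F$ cannot be the identity, because $|F|$ exceeds the rank. So there are distinct $u,v\in F$ with $v_i-u_i\in\{0,1\}$ for all $i$.

For $j\in\mathbb Z_d$, put $D_j=\{i: u_i=j,\ v_i=j+1\}$. These sets are disjoint, and

$$
0=L_j(v)-L_j(u)=t(D_{j-1})-t(D_j).
$$

Thus all the $t(D_j)$ are equal. They are positive because $u\ne v$. The second statement follows from $\ln\beta>1/d$.

(b) We use the following theorem [3]. There is a constant $C_0\ge4$ such that, for all $d,k\ge2$, any family of at least $(C_0d\ln k)^k$ distinct $k$-element sets contains $d$ sets whose pairwise intersections all coincide.

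Take $k=\lceil\log_2M\rceil$, and choose $C$ so that the hypothesis implies $m\ge4C_0dk\ln k$. The $k$-element subsets of $[m]$ have at most $kM\le4^k$ different total demands. Some total is therefore shared by at least

$$
4^{-k}\binom mk\ge\Big(\frac m{4k}\Big)^k\ge(C_0d\ln k)^k
$$

of them. Apply the theorem and remove the common intersection. This leaves $d$ disjoint nonempty sets with equal totals.

(c) Let $T_0=0$, and define

$$
t_i=\Big\lfloor \frac{T_{i-1}}{d-1}\Big\rfloor+1,\qquad T_i=T_{i-1}+t_i .
$$

Then $t_i\le(T_{i-1}+d-1)/(d-1)$, and so $T_i+d-1\le\beta\,(T_{i-1}+d-1)$. By induction, $T_i+d-1\le(d-1)\beta^i$ and $t_i\le\beta^{i-1}$. If $i$ is the largest index in a nonempty set $I$, then $t(I)\le T_{i-1}+t_i<d\,t_i$. By (2), there is no harmonic labeling. $\square$

Let $\mu(d,M)$ be the greatest length of a tuple that has demands at most $M$ and is not $d$-tight.

**COROLLARY 2:** For all $d\ge2$ and $M\ge3$,

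$$
(d-1)\ln M<\mu(d,M)\le Cd\ln M\ln\ln M .
$$

For fixed $d$ and $M\to\infty$,

$$
\log_\beta M<\mu(d,M)\le(1+o(1))\,(d-1)\log_\beta M .
$$

**PROOF:** For the lower bounds, apply Theorem 4(c) with $m=\lfloor\log_\beta M\rfloor+1$, and note that $\ln\beta<1/(d-1)$. The first upper bound is Theorem 4(b). For fixed $d$, it implies that a non-tight tuple has $\ln(T+1)\le(1+o(1))\ln M$. Theorem 4(a) then gives the second upper bound. $\square$

## 5. COMPLEXITY OF RECOGNIZING TIGHT DEMANDS

Deciding whether a tuple is 2-balanced is NP-complete by a theorem of Woeginger and Yu [17]. Cieliebak, Eidenbenz, and Pagourtzis [9] treat larger numbers of subsets. By Theorem 3, hardness of balancedness does not settle tightness for every $d$, so we give a direct reduction.

**THEOREM 5:** For every fixed $d\ge2$, it is NP-complete to decide whether a tuple given in binary is $d$-tight.

**PROOF:** A certificate consists of a harmonic labeling with the label bound of Theorem 1, together with the multiplicities of its progressions. There are at most $m$ different progressions, since each begins with a label. So the problem is in NP. For $d=2$, hardness follows from Corollary 1 and [17].

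Let $d\ge3$. We reduce from positive 2-in-4 satisfiability, which is NP-complete by Schaefer's dichotomy theorem [14]. There are $k$ Boolean variables and $s$ clauses. Each clause lists four variables, possibly with repetition, and exactly two of its four entries must be true. Let $n_{lv}$ be the number of times variable $v$ is listed in clause $l$, and put

$$
g_v=10^{s+v},\qquad h_v=10^{s+v}+\sum_{l=1}^s n_{lv}10^{l-1},\qquad
W=\sum_{v=1}^k10^{s+v}+2\sum_{l=1}^s10^{l-1}.
$$

Call the $2k$ numbers $g_v,h_v$ the *basic* demands. Their total is $2W$, and no carries occur in adding any of them. A subfamily therefore has total $W$ exactly when it contains one of $g_v,h_v$ for each $v$, and the variables with $h_v$ chosen form a satisfying assignment.

Let $t$ consist of the basic demands and $d-2$ further demands equal to $W$, so that $T=dW$. If the formula is satisfiable, then $t$ is $d$-balanced and hence $d$-tight.

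Conversely, take a harmonic labeling of $t$ on a set $I$, with $N$ progressions. Suppose that $I$ contains only basic demands, and let $v$ be the highest variable represented. Then

$$
t(I)\le\sum_{v'\le v}2.1\cdot10^{s+v'}<3\cdot10^{s+v}\le d\max_{i\in I}t_i,
$$

contrary to (2). So $I$ contains a demand $W$. Now (2) gives $N\ge W$ and $T\ge t(I)=dN$. Hence $I$ contains all the elements, and $N=W$.

We claim that $I$ splits into $d$ parts, each of total $W$. For $d=3,4$, this follows from the first paragraph of the proof of Theorem 2, since these values are colorable.

For $d\ge5$, the label of each of the $d-2$ further demands occurs at least $N$ times. It therefore lies in every progression and is carried by no other element. So all the progressions have $d-2$ numbers in common. If $a<a'$, however, the members of $a[d]\cap a'[d]$ are multiples of $\operatorname{lcm}(a,a')\ge2a$ that do not exceed $da$. There are at most $d/2<d-2$ of these. Hence all the progressions coincide, and the $d$ label classes prove the claim.

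Each of the further demands fills a part by itself. The remaining two parts split the basic demands equally, so the formula is satisfiable. $\square$

## 6. CONCLUDING REMARKS

Whether the guarantee $H(d)$ can be improved for prescribed demands is an arithmetic property of those demands. For fixed $d$, no improvement is possible for long tuples unless their largest demand grows exponentially with $m$. Beyond that point, recognizing the tuples that admit an improvement is coNP-complete. In particular, unless P = NP, no polynomial-time procedure returns the tight bound sought in [18] in a form that can be compared exactly with $H(d)$.

The pricing argument of Lemma 1, the rank method, and the coloring results all come from the works cited. To our knowledge, the criterion of Theorem 1, its equivalence with the coloring problem, and the bound of Theorem 4(a) for $d\ge3$ are new. Only the range $d\le194$ in Corollary 1 and the value 211 in Theorem 3 depend on published computations.

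We have not determined the dependence of $\mu(d,M)$ on $d$ exactly. For large $M$, the bounds of Corollary 2 differ by a factor $O(\min\{d,\log\log M\})$. It would be interesting to know whether $\mu(d,M)=O(d\log M)$ holds uniformly in $d$ and $M$.

## APPENDIX

**PROOF OF THEOREM 3:** Write $p=d$ and $Q=p!$. We already know that $\tau^{(2p)}$ is $p$-tight. Suppose that it is $p$-balanced. Let $f$ be the indicator function, on the positive integers, of one color class from Lemma 2. Define commuting operators $(U_rf)(a)=f(ra)$, and let $U=U_1+\dots+U_p$. Then $(Uf)(a)=1$ whenever $a\mid Q^{2p}$.

Let $a\mid Q^p$. For $r_1,\dots,r_{p-1}\in[p]$, the number $r_1\cdots r_{p-1}a$ divides $Q^{2p}$. Therefore

$$
(U^pf)(a)=\sum_{r_1,\dots,r_{p-1}\in[p]}(Uf)(r_1\cdots r_{p-1}a)=p^{p-1}.
$$

By the multinomial theorem, $U^p\equiv\sum_{r}U_{r^p}\pmod p$. So $\sum_{r=1}^pf(r^pa)$ is divisible by $p$. Its $p$ terms lie in $\{0,1\}$, and hence they are all equal:

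$$
f(r^pa)=f(a)\qquad\text{for } a\mid Q^p,\ r\in[p]. \tag{4}
$$

Let $q_1,\dots,q_k$ be the primes up to $p$. For a product $b$ of powers of these primes, let $e(b)\in\mathbb Z_p^k$ be its vector of exponents modulo $p$. For $v\in\mathbb Z_p^k$, put $a_v=\prod_l q_l^{v_l}$ with $0\le v_l<p$, and let $g(v)=f(a_v)$. Repeated use of (4) gives $f(b)=g(e(b))$ for every $b\mid Q^p$. Since $ra_v\mid Q^p$ for $r\in[p]$, we obtain

$$
\sum_{r=1}^p g(v+e(r))=1\qquad\text{for all } v\in\mathbb Z_p^k. \tag{5}
$$

The function $g$ takes values in $\{0,1\}$, so by (5) it is not constant. It therefore has a nonzero Fourier coefficient at some $\xi\ne0$. Taking Fourier transforms in (5) at $\xi$ yields

$$
\sum_{r=1}^p\omega^{\,\xi\cdot e(r)}=0,\qquad \omega=\exp(2\pi\sqrt{-1}/p).
$$

The minimal polynomial of $\omega$ is $1+z+\dots+z^{p-1}$, so each residue modulo $p$ occurs exactly once among the exponents. Thus $r\mapsto\xi\cdot e(r)$ is a logarithm of length $p$, contrary to the hypothesis. $\square$
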